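# A Sharp Multiplier Rule for Calm Optimal Control Problems with Nonsmooth Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study when the adjoint inclusion for a problem with Lipschitz dynamics $f$ and Lipschitz mixed constraints $g\le0$ can be written with the Clarke subdifferential of the whole Hamiltonian $p\cdot f+r\cdot g$. At a calm minimizer this is possible, without convexity, if at almost every time at most one of $f,g_1,\dots,g_m$ fails to be directionally differentiable at the optimal point. The vector field $f$ counts as one function. Under a regularity hypothesis on the constraints, a minimizer that is not calm is an abnormal extremal in the usual termwise sense. The number one cannot be raised to two, even for data affine in the control. The counterexamples disprove two theorems stated by de Pinho and Silva. A further example shows that a regular Lipschitz equality constraint may have no multiplier.

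## I. INTRODUCTION

Mixed state-control constraints describe state dependent actuator limits, resource bounds and the algebraic part of differential algebraic models. Their multipliers are the prices of these restrictions. When the dynamics $f$ and the constraints $g$ are both nonsmooth, there are two natural ways to put a multiplier $r$ into the adjoint inclusion. The *separated* inclusion is

$$(-\dot p,\xi)\in \operatorname{co}\partial(p\cdot f)+\sum_{j=1}^m r_j\operatorname{co}\partial g_j, \tag{1}$$

and the *joint* inclusion is

$$(-\dot p,\xi)\in \operatorname{co}\partial\,(p\cdot f+r\cdot g). \tag{2}$$

Subdifferentials are taken in the state and control together, along the minimizer, and $\xi$ is normal to the control set. Inclusion (2) implies (1). It is often much stronger, because it detects cancellation between the nonsmooth parts of different functions.

Inclusions in the state and control together were introduced in [3]. De Pinho and Silva [1, Theorem 4.1] state (2) for Lipschitz data under a convexity hypothesis, and propose its removal as a problem; see also [2]. Their Theorem 4.2 replaces convexity by an interiority hypothesis when $m=1$. Building on [4], Clarke and de Pinho [5] dispense with convexity. Their inclusion contains the Clarke normal cone to the constraint set as a separate term. It gives (2) for strictly differentiable constraints and (1) for regular Lipschitz inequalities. Li and Ye [6] obtain explicit multipliers for nonsmooth inequalities under weaker qualifications, and describe the other cases as partially resolved. The obstacle to (2) is that approximate multipliers converge only weakly, while the right side of (2) is not affine in $r$.

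This paper determines, for calm minimizers, which terms may share a subdifferential. Any grouping is valid if each group contains at most one function that is not directionally differentiable. Every other grouping fails for some problem. In particular, (2) holds for arbitrary Lipschitz dynamics and any number of directionally differentiable constraints. It also holds for directionally differentiable dynamics and one arbitrary Lipschitz inequality. The convexity and interiority hypotheses of [1] are not needed in these cases, and they do not rescue the others.

The proof borrows several ideas. Integral penalization with Ekeland's principle is used in [1], and the alternative between exact penalization and abnormality goes back to Ioffe [7]. Linearizations that include needle variations appear in Frankowska [8]. Weak limits of differential equations are classical [9]. Linearizing before taking limiting normals is familiar from programs with complementarity constraints [10]. For a class of such programs in Lebesgue spaces, Harder and Wachsmuth [11] avoid convexification by means of strongly exposed points. Here the dynamics are linearized by a weak limit and the constraints by upper Dini derivatives. A nearest point argument then gives strongly convergent multipliers.

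The problem, denoted by (P), is

$$\begin{array}{ll}\text{Minimize}& l(x(0),x(1))\\ \text{subject to}& \dot x(t)=f(t,x(t),w(t))\quad\text{a.e. }t\in[0,1],\\ & g(t,x(t),w(t))\le0,\quad w(t)\in W(t)\quad\text{a.e. }t\in[0,1],\\ &(x(0),x(1))\in C.\end{array}$$

The state lies in $\mathbb R^n$, the control in $\mathbb R^k$, and $g$ has $m$ components. The setting of [1] is $w=(u,v)$ and $W(t)=\mathbb R^{k_u}\times V(t)$.

A *process* is a pair $(x,w)$, with $x$ absolutely continuous and $w$ measurable, that solves the differential equation. It is *admissible* if it meets the other constraints. An admissible process $(\bar x,\bar w)$ is a *minimizer of radius* $R\in(0,\infty)$ if, for some $\delta>0$, it has least cost among admissible processes with $|x-\bar x|\le\delta$ and $|w-\bar w|\le R$ a.e. A weak minimizer is a minimizer of some radius.

## II. PRELIMINARIES

Write $\bar z(t)=(\bar x(t),\bar w(t))$ and $\bar e=(\bar x(0),\bar x(1))$. The distance function to a set $S$ is $d_S$, its limiting normal cone is $N_S$, and $\partial$ is the limiting subdifferential.

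We use the following facts about locally Lipschitz functions [12], [13].

- The Clarke subdifferential $\operatorname{co}\partial\theta(z)$ is upper semicontinuous in $z$ and commutes with real scalars. Its support function is the generalized directional derivative $\theta^\circ(z;\cdot)$.
- Both subdifferentials satisfy the sum rule, as an inclusion.
- Every element of $\partial(\max_j\theta_j)(z)$ belongs to $\partial(\sum_j\tau_j\theta_j)(z)$ for some convex weights $\tau_j$ (the max rule).
- For closed $C$, $\partial d_C\subset N_C$ at points of $C$. At other points all elements of $\partial d_C$ have norm one.

A function $\theta$ is *directionally differentiable* at $z$ if $\lim_{s\downarrow0}s^{-1}[\theta(z+se)-\theta(z)]$ exists for every $e$. Locally Lipschitz functions that are convex, piecewise $C^1$ or semialgebraic have this property, and so do their compositions.

Measurable selections are obtained from Aumann's theorem. Throughout, $\mu$ is the measure $L(t)\,dt$ on $[0,1]$, where $L\ge1$ is integrable.

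## III. AUXILIARY RESULTS

The first result is the case of [5, Theorem 2.1] without mixed or endpoint constraints.

**Proposition 3.1:** Let $(x_*,w_*)$ minimize $l_0(x(0),x(1))+\int_0^1\Lambda_0(t,x,w)\,dt$ over processes with $x$ uniformly close to $x_*$ and $w(t)\in U(t)$, a measurable family of closed balls. Let $l_0$ be locally Lipschitz. Let $f$ and $\Lambda_0$ be measurable in $t$ and Lipschitz in $(x,w)$, with integrable rank, for $x$ in a tube about $x_*$ and $w$ in a neighbourhood of $U(t)$. Then there is an absolutely continuous $p$ such that $(p(0),-p(1))\in\partial l_0(x_*(0),x_*(1))$ and, for a.e. $t$,

$$(-\dot p,0)\in\operatorname{co}\partial(p\cdot f-\Lambda_0)(t,x_*,w_*)-\{0\}\times N_{U(t)}(w_*),$$

while $w_*(t)$ maximizes $(p\cdot f-\Lambda_0)(t,x_*(t),\cdot)$ over $U(t)$.

The next lemma separates a nonconvex set from a cone without convexifying its normals.

**Lemma 3.2:** Let $X=L^2(\mu;\mathbb R^N)\times\mathbb R^{N'}$. Let $T(t)\subset\mathbb R^N$ be a measurable family of closed sets containing $0$, and let $T_0\subset\mathbb R^{N'}$ be nonempty and closed. Put

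$$\mathcal T=\{(\tau,\tau_0)\in X:\tau(t)\in T(t)\text{ a.e.},\ \tau_0\in T_0\}.$$

Let $M\subset X$ be a convex cone containing $0$ such that $\mathcal T-M$ is not dense. Then there is $\zeta\ne0$ with $\langle\zeta,\mathbf m\rangle\ge0$ for all $\mathbf m\in M$. Moreover, $\zeta$ is a norm limit of elements $\zeta_i$ whose first component is a proximal normal to $T(t)$ at some point for a.e. $t$, and whose second component is a proximal normal to $T_0$ at some point.

*Proof:* Let $Y$ be the closure of $\mathcal T-M$. In a Hilbert space, the points having a nearest point in a given nonempty closed set are dense [14, Chapter 1, Theorem 3.1]. Hence there are $y\in Y$ and $\zeta\neq0$ such that $y$ is nearest to $y+2\zeta$. For all $y'\in Y$ this gives

$$4\langle\zeta,y'-y\rangle\le\|y'-y\|^2,\qquad \|y+\zeta-y'\|^2\ge\|\zeta\|^2+\tfrac12\|y'-y\|^2. \tag{3}$$

Since $Y-M\subset Y$, we may take $y'=y-s\mathbf m$ and let $s\downarrow0$. Thus $\langle\zeta,\mathbf m\rangle\ge0$.

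Choose $\boldsymbol\tau_i\in\mathcal T$ and $\mathbf m_i\in M$ with $\boldsymbol\tau_i-\mathbf m_i\to y$. Project $y+\zeta+\mathbf m_i$ onto $T(t)$ and $T_0$, pointwise and measurably. Call the result $\boldsymbol\tau_i'\in\mathcal T$. Then $\zeta_i=y+\zeta+\mathbf m_i-\boldsymbol\tau_i'$ consists of proximal normals, and

$$\|\zeta_i\|\le\|y+\zeta+\mathbf m_i-\boldsymbol\tau_i\|\to\|\zeta\|.$$

With $y'=\boldsymbol\tau_i'-\mathbf m_i$, (3) reads $\|\zeta_i\|^2\ge\|\zeta\|^2+\frac12\|\zeta_i-\zeta\|^2$. So $\zeta_i\to\zeta$. ∎

**Lemma 3.3:** Let $F_i:[0,1]\times\mathbb R^N\to\mathbb R^{N'}$ be measurable in $t$ and Lipschitz in $z$ with a common constant rank, with $F_i(t,0)=0$. After passing to a subsequence, there is a function $F$ with the same properties such that:

(a) $\int_0^tF_i(\tau,z(\tau))\,d\mu\to\int_0^tF(\tau,z(\tau))\,d\mu$ uniformly in $t$, for every bounded measurable $z(\cdot)$;

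(b) some convex combinations of $\{F_j:j\ge i\}$, with constant coefficients, converge as $i\to\infty$ to $F(t,z)$ for a.e. $t$ and every $z$.

*Proof:* Let $\{z_q\}$ be dense in $\mathbb R^N$. The elements $\big(2^{-q}(1+|z_q|)^{-1}F_i(\cdot,z_q)\big)_q$ are bounded in $\ell^2(L^2(\mu))$, so a subsequence converges weakly. Mazur's lemma gives convex combinations of its tails that converge in norm and, after extraction, a.e. for each $q$. The common rank extends this convergence to every $z$. This defines $F$ and proves (b).

If $z(\cdot)$ takes finitely many of the values $z_q$, weak convergence gives (a) for each $t$, and equicontinuity makes it uniform. Such functions approximate every bounded measurable function uniformly. ∎

## IV. MAIN RESULT

### A. Hypotheses

Measure the violation of the pointwise constraints by

$$G(t,x,w)=g^+(t,x,w)+d_{W(t)}(w),\qquad g^+=\max\{0,g_1,\dots,g_m\}.$$

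The hypotheses refer to $(\bar x,\bar w)$, $R$ and $\delta$.

**(H1)** The functions $f$ and $g$ are measurable in $t$. For a.e. $t$, on the set $|x-\bar x(t)|\le\delta$, $|w-\bar w(t)|\le R+\delta$, they are Lipschitz in $(x,w)$. The rank of $f$ is $L(t)$ and the rank of $g$ is a constant $L_g$.

**(H2)** The set $C$ is closed, and $l$ is Lipschitz on the ball of radius $2\delta$ about $\bar e$.

**(H3)** The multifunction $W$ has closed values and measurable graph.

**(H4)** There is $\kappa>0$ with the following property for a.e. $t$. If $|x-\bar x(t)|\le\delta$, $|w-\bar w(t)|\le R$ and $G(t,x,w)\le\delta$, then some $w'$ satisfies $G(t,x,w')=0$ and $|w'-w|\le\kappa G(t,x,w)$.

After reducing $\delta$, H4 follows from a Mangasarian–Fromovitz condition.

**(MF)** There are $K_1>0$ and unit vectors $h(t)$ such that $W(t)-\tau h(t)\subset W(t)$ for $\tau\ge0$, and $(0,h(t))\cdot\zeta\ge K_1$ for all $j$ and all $\zeta\in\operatorname{co}\partial g_j$ on the set in H1.

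Indeed, project $w$ onto $W(t)$ and then move it by $-(1+L_g)G\,h(t)/K_1$. Condition MF is the regularity hypothesis of [1], with the rank of $g$ bounded and with $h$ compatible with $W$. Some compatibility is needed, since otherwise $W=\{0\}$ and $g=w+g_0(x)$ would admit pure state constraints.

Fix $\rho\in(0,R)$. For processes, put

$$\Delta\big((x,w),(x',w')\big)=|x(0)-x'(0)|+\int_0^1|w-w'|\,d\mu,$$

$$\Pi(x,w)=d_C(x(0),x(1))+\int_0^1G(t,x,w)\,d\mu.$$

The minimizer is *calm* if there are $K,\varepsilon>0$ such that

$$l(x(0),x(1))+K\,\Pi(x,w)\ge l(\bar e) \tag{4}$$

for all processes with $|w-\bar w|\le\rho$ a.e. and $\Delta((x,w),(\bar x,\bar w))\le\varepsilon$.

### B. Maximum principle

Put $H_0=p\cdot f$ and $H_j=r_jg_j$ for $1\le j\le m$. For $A\subset\{0,\dots,m\}$, put $H_A=\sum_{j\in A}H_j$.

The index $0$ is *exceptional at* $t$ if $f(t,\cdot)$ is not directionally differentiable at $\bar z(t)$. An index $j\ge1$ is exceptional at $t$ if $g_j(t,\bar z(t))=0$ and $g_j(t,\cdot)$ is not directionally differentiable at $\bar z(t)$. A partition of $\{0,\dots,m\}$ is *allowed at* $t$ if none of its classes contains two exceptional indices.

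**Theorem 4.1:** Let $(\bar x,\bar w)$ be a minimizer of radius $R$, let $0<\rho<R$, and assume H1–H4. Then there are $\lambda\in\{0,1\}$, a constant $K$, an absolutely continuous $p$ and integrable $r,\xi$ such that

$$\lambda+\|p\|_\infty>0, \tag{5}$$

$$(p(0),-p(1))\in\lambda\,\partial l(\bar e)+N_C(\bar e), \tag{6}$$

and, for a.e. $t$,

$$\xi(t)\in KL(t)\operatorname{co}\partial d_{W(t)}(\bar w(t)), \tag{7}$$

$$r(t)\le0,\qquad r(t)\cdot g(t,\bar z(t))=0, \tag{8}$$

$$p(t)\cdot f(t,\bar x(t),w)\le p(t)\cdot\dot{\bar x}(t)\quad\text{if }G(t,\bar x(t),w)=0,\ |w-\bar w(t)|\le\rho. \tag{9}$$

In addition, one of the following holds.

(i) $\lambda=1$ and, for a.e. $t$ and every partition $\mathcal P$ allowed at $t$,

$$(-\dot p(t),\xi(t))\in\sum_{A\in\mathcal P}\operatorname{co}\partial_{x,w}H_A(t,\bar z(t),p(t),r(t)). \tag{10}$$

(ii) $\lambda=0$ and (1) holds a.e.

If the minimizer is calm, alternative (i) can be achieved, and H4 is not needed for this. Under H1–H4 the minimizer is calm whenever $C=C_0\times\mathbb R^n$.

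The same multipliers serve for all allowed partitions. The partition into singletons is always allowed and gives (1). The partition with a single class gives (2).

**Corollary 4.2:** In the setting of Theorem 4.1, suppose that the minimizer is calm, or that (1) and (5)–(9) have no solution with $\lambda=0$. If at most one index is exceptional at a.e. $t$, then (2) and (5)–(9) hold with $\lambda=1$. This covers:

(a) any Lipschitz $f$ and any $m$, if $g$ is directionally differentiable along the minimizer;

(b) any Lipschitz $g$ with $m=1$, if $f$ is directionally differentiable along the minimizer.

Directionally differentiable equality constraints are included by writing each as two inequalities. The sets $W(t)$ and $C$ need no tangential regularity. Nothing beyond (1) is claimed about the adjoint inclusion in the abnormal alternative (ii).

### C. Two exceptional functions

**Theorem 4.3:** There are three problems with the following constraints:

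(A) two mixed inequalities, with $f$ linear;

(B) one mixed inequality;

(C) one scalar mixed equality, with $f$ linear.

In each, $n=3$, $C=\{0\}\times\mathbb R^3$, $l$ is linear, $W$ is constant and convex, and $f,g$ are Lipschitz in $(t,x,w)$ and affine in $w$. Each has a global minimizer at which H1–H4 hold, but at which (2) and (5)–(7) have no solution with $\lambda\ge0$, whatever the sign of $r$. Problems A and B satisfy MF and the hypotheses of [1, Theorem 4.1]. Problem B also satisfies those of [1, Theorem 4.2].

Thus both theorems of [1] are false as stated. In problem C, inclusions (1) and (2), written with one multiplier for the equality, coincide. So even the separated rule fails for Lipschitz equalities.

Theorems 4.1 and 4.3 together give a classification. Fix a partition $\mathcal P$ and a set $E\subset\{0,\dots,m\}$. Consider all calm minimizers satisfying H1–H4 whose exceptional indices lie in $E$. *Conditions (5)–(10) can be met for $\mathcal P$ at all of them if and only if no class of $\mathcal P$ contains two elements of $E$.* For necessity, use problem B if one of the two elements is $0$, and problem A otherwise. Take the remaining $g_j$ equal to $-1$. These minimizers are calm by Theorem 4.1.

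## V. PROOF OF THEOREM 4.3

**Step 1: An integral inequality.** Define a dyadic comb in the plane and a Lipschitz function by

$$Z=\big(\mathbb R\times(-\infty,0]\big)\cup\bigcup_{j\ge0}\big(2^{-j}\mathbb Z\times[0,2^{-j}]\big),\qquad D(t,x)=x_2+d_Z(t,x_1).$$

Put $\sigma=2^{-15}$. We claim that, if $x_1(0)=0$ and $|\dot x_1|,|\dot x_2|\le1/32$, then

$$\sigma\int_0^1\max\{x_1(t),0\}\,dt\le\int_0^1|D(t,x(t))|\,dt. \tag{11}$$

Take $\tau$ with $s=x_1(\tau)>0$. Since $s\le\tau/32$, the interval $I_\tau=[\tau-2s,\tau]$ lies in $[0,1]$. On it, $x_1$ and $x_2$ each vary by at most $s/16$.

Choose $a=2^{-j}$ with $s\le a<2s$. Then $I_\tau$ contains points $t'\in a\mathbb Z$ and $t''\in a/4+a\mathbb Z$. We have $d_Z(t',s)=0$. Every point of $Z$ has either its first coordinate in $(a/2)\mathbb Z$ or its second coordinate at most $a/4$. Hence $d_Z(t'',s)\ge a/4\ge s/4$. It follows that

$$D(t'',x(t''))-D(t',x(t'))\ge s/4-3s/16=s/16.$$

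So $|D(t,x(t))|\ge s/32$ somewhere in $I_\tau$. This function of $t$ has Lipschitz rank at most $2$, so its integral over $I_\tau$ is at least $2^{-12}s^2$. Equivalently,

$$x_1(\tau)\le \frac{2^{12}}{x_1(\tau)}\int_{I_\tau}|D(t,x(t))|\,dt.$$

If $t\in I_\tau$, then $x_1(t)/2\le x_1(\tau)\le2x_1(t)$, and so $\tau\in[t,t+4x_1(t)]$. For fixed $t$, the integral of $1/x_1(\tau)$ over such $\tau$ is therefore at most $8$. Fubini's theorem gives (11).

**Step 2: The problems.** Let $V=\{v\in\mathbb R^3:v_1^2+v_2^2\le v_3\le2^{-10}\}$. With control $w=(u,v)$, minimize $x_3(1)$ subject to

$$\dot x_1=v_1,\quad\dot x_2=v_2,\quad\dot x_3=v_3-\sigma x_1+F,\quad x(0)=0,\quad v\in V,$$

and the following data.

| Problem | $F$ | Set constraint on $u$ | Mixed constraints |
|---|---|---|---|
| A | $2u$ | $u\in\mathbb R$ | $D-2u\le0,\ \ -D-2u\le0$ |
| B | $4u-D$ | $u\ge0$ | $D-2u\le0$ |
| C | $u_2$ | $u_2\ge\lvert u_1\rvert$ | $D-u_1=0$ |

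In each case the constraints imply $F\ge|D|$. By (11), every admissible process has nonnegative cost. Since $D(t,0)=0$, the zero process is a global minimizer.

Hypotheses H1–H3 are immediate. In A and B, condition MF holds with $h$ the unit vector in the direction of decreasing $u$. In C, project $w$ onto $W$, replace $u_1$ by $D$, and increase $u_2$ by the size of that replacement. This proves H4.

The convexity hypothesis of [1] asks that the points $(f,g^++s)$, with $s\ge0$ and $w$ in the $\delta$-truncation of $W$, form a convex set. This holds because $f$ and $g$ are affine in $w$ and the truncation is convex. The interiority hypothesis asks that, for $|x|\le\delta$, some such $w$ has $g<0$. In B, take $u=\delta$ and $v=0$, noting that $|D|\le\sqrt2\,\delta$. In the notation of [1], the variable $u$ of problem B is one of the set-constrained controls.

**Step 3: There are no multipliers.** In each problem the Hamiltonian has the form

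$$p_1v_1+p_2v_2+p_3(v_3-\sigma x_1)+\omega(t)D(t,x)+(\text{terms linear in }u),$$

where $\omega$ equals $r_1-r_2$, $r-p_3$ or $r$, respectively. Suppose that (2), (6) and (7) hold.

Normals to $V$ at $0$ have vanishing first and second components. The $v_1$ and $v_2$ components of (2) therefore give $p_1=p_2\equiv0$. The $x_2$ component gives $\omega=-\dot p_2=0$ a.e. The Hamiltonian is then linear, and the $x_1$ component gives $\sigma p_3=\dot p_1=0$. Finally $\lambda=-p_3(1)=0$, which contradicts (5). ∎

**Remark 5.1:** Theorem 4.1 excludes processes that the conditions of [4] and [5] accept. In problem A, replace $D$ by $x_2+|x_1|$. The zero process is no longer a weak minimizer, since $u=0$, $v=(\epsilon,-\epsilon,2\epsilon^2)$ has cost $2\epsilon^2-\sigma\epsilon/2$. Corollary 4.2 and Step 3 detect this.

Yet the conditions of [5] hold with $\lambda=1$ and $p=(0,0,-1)$. In the variables $(x;u;v)$, the gradient of $p\cdot f$ is $(\sigma,0,0;-2;0,0,-1)$. It is a convex combination of the four limiting normals $(\pm1,\pm1,0;-2;0,0,-1)$ to the constraint set. These have the same control component, and the partially convexified Euler inclusion of [4] holds as well.

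## VI. PROOF OF THE MAIN RESULT

Steps 1–5 assume H1–H3 and (4), and establish alternative (i). Step 6 treats minimizers that are not calm. Step 7 treats the free endpoint.

**Step 1: Limit data.** For a function $\theta(t,x,w)$ and $s>0$, set

$$\theta^s(t,z)=s^{-1}\big[\theta(t,\bar z(t)+sz)-\theta(t,\bar z(t))\big]$$

when $|z|\le\delta/s$. Extend it to all $z\in\mathbb R^{n+k}$ by composing with the projection onto that ball.

Apply Lemma 3.3 to the pairs $(f^s/L,(d_W)^s)$ along a sequence $s\downarrow0$, and call the limit $(\varphi,\chi)$. Both functions have rank $1$ in $z$.

Put $\tilde l=l+Kd_C$. By the Arzelà–Ascoli theorem we may suppose that, along the same sequence, $\tilde l^s(e)=s^{-1}[\tilde l(\bar e+se)-\tilde l(\bar e)]$ converges locally uniformly to a Lipschitz function $\ell$.

For the constraints use the upper Dini derivatives

$$\gamma_j(t,z)=\limsup_{s\downarrow0}g_j^s(t,z).$$

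Let $\gamma^+(t,z)$ be the maximum of $0$ and of those $\gamma_j(t,z)$ for which $g_j(t,\bar z(t))=0$. Put $\Lambda=K(\gamma^++\chi)$. These functions are measurable in $t$, Lipschitz in $z$ with constant rank, and zero at $z=0$.

**Step 2: Subgradients of the limit data.** Fix $t$ outside a null set and omit it from the notation. For $\theta$ Lipschitz near $\bar z$, the definition of $\theta^\circ$ gives

$$\limsup_{s\downarrow0}\,[\theta^s(z+z')-\theta^s(z)]\le\theta^\circ(\bar z;z').$$

Let $\psi$ be either $\liminf_{s\downarrow0}\theta^s$, or a pointwise limit of convex combinations of the $\theta^s$ with $s\to0$. In both cases $\psi(z+z')-\psi(z)\le\theta^\circ(\bar z;z')$ for all $z,z'$. Hence

$$\operatorname{co}\partial\psi(z)\subset\operatorname{co}\partial\theta(\bar z)\quad\text{for every }z. \tag{12}$$

By Lemma 3.3(b), this applies to $\psi=\chi$ and $\theta=d_W$.

Now take any $p\in\mathbb R^n$ and any $r\le0$ that vanishes on the inactive indices. Put $\psi_0=Lp\cdot\varphi$, $\psi_j=r_j\gamma_j$ and $\psi_A=\sum_{j\in A}\psi_j$. Suppose that $A$ contains at most one exceptional index. There are two cases.

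1. No $j\ge1$ in $A$ is exceptional. Then $r_jg_j^s$ converges to $\psi_j$ for these $j$, and so do its convex combinations. By Lemma 3.3(b), $\psi_A$ is a limit of convex combinations of the $H_A^s$.

2. Some $j\ge1$ in $A$ is exceptional. Then $H_i^s\to\psi_i$ for every other $i\in A$. For $i=0$ this holds because Lemma 3.3(b) identifies $L\varphi$ with the directional derivative of $f$. Since $r_j\le0$, we have $\psi_j=\liminf H_j^s$. Thus $\psi_A=\liminf H_A^s$.

In both cases (12) applies. By the sum rule, for every allowed partition $\mathcal P$ and every $z$,

$$\operatorname{co}\partial(Lp\cdot\varphi+r\cdot\gamma)(z)\subset\sum_{A\in\mathcal P}\operatorname{co}\partial H_A(\bar z,p,r). \tag{13}$$

For the endpoints, every proximal subgradient $\eta$ of $\ell$, at any point $e$, satisfies

$$\eta\in\partial\tilde l(\bar e)\subset\partial l(\bar e)+N_C(\bar e). \tag{14}$$

Indeed, for large $c$, the function $\ell(e')-\eta\cdot e'+c|e'-e|^2$ has a strict local minimum at $e$. With $\tilde l^s$ in place of $\ell$, it has local minimizers $e_s\to e$. So $\eta-2c(e_s-e)\in\partial\tilde l(\bar e+se_s)$, and we pass to the limit.

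**Step 3: The limit inequality.** Consider measurable controls $\hat w$ with $G(t,\bar x,\hat w)=0$ and $|\hat w-\bar w|\le\rho$ a.e. Let $\mathcal K$ be the convex cone generated by the corresponding bounded functions

$$b(t)=[f(t,\bar x(t),\hat w(t))-\dot{\bar x}(t)]/L(t).$$

We claim that there is a constant $K'$ with the following property. For $y_0\in\mathbb R^n$, $\nu\in\mathcal K$ and $z=(a,\omega)\in L^2(\mu;\mathbb R^n\times\mathbb R^k)$, the arc $y(t)=y_0+\int_0^t[\varphi(\tau,z)+\nu]\,d\mu$ satisfies

$$\ell(y(0),y(1))+\int_0^1\Lambda(t,z)\,d\mu+K'\int_0^1|y-a|\,d\mu\ge0. \tag{15}$$

By continuity we may take $z$ bounded. Write $\nu=\sum_qc_qb_q$ as a finite sum, with $c_q\ge0$ and with $b_q$ generated by $\hat w_q$. For small $s$ in our sequence, divide $[0,1]$ into intervals $I$ with $\mu(I)\le s^2$. Lyapunov's convexity theorem provides disjoint sets $E_q$ such that

$$\int_{E_q\cap I}(1,b_q)\,d\mu=sc_q\int_I(1,b_q)\,d\mu\quad\text{for every }I.$$

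Their union $E$ has $\mu(E)=O(s)$. Uniformly in $t$,

$$s^{-1}\sum_q\int_{E_q\cap[0,t]}b_q\,d\mu=\int_0^t\nu\,d\mu+O(s).$$

Let $w_s=\hat w_q$ on $E_q$, and $w_s=\bar w+s\omega$ off $E$. Let $x_s$ be the corresponding trajectory starting at $\bar x(0)+sy_0$. The distance $\Delta$ to the minimizer is $O(s)$. By Gronwall's lemma, $x_s$ exists on $[0,1]$ and $y_s=(x_s-\bar x)/s$ is bounded uniformly in $s$. Consequently

$$y_s(t)=y_0+\int_0^t\big[f^s(\tau,y_s,\omega)/L+\nu\big]\,d\mu+O(s).$$

Lemma 3.3(a) gives $|y_s(t)-y(t)|\le\int_0^t|y_s-a|\,d\mu+o(1)$. Applying Gronwall's lemma again,

$$\|y_s-y\|_\infty\le e^{\mu([0,1])}\int_0^1|y-a|\,d\mu+o(1). \tag{16}$$

On $E$ we have $G(t,x_s,w_s)=O(s)$, so $E$ contributes $O(s^2)$ to $\Pi(x_s,w_s)$. Off $E$ we have $s^{-1}G(t,x_s,w_s)\le G^s(t,z)+L_g|y_s-a|$, and $G^s\ge0$ everywhere. Dividing (4) by $s$ yields

$$\tilde l^s(y_s(0),y_s(1))+K\int_0^1\big[G^s(t,z)+L_g|y_s-a|\big]\,d\mu\ge-O(s).$$

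Fatou's lemma for the bounded functions $(g^+)^s$, and Lemma 3.3(a) for $(d_W)^s$, give $\limsup K\int G^s\,d\mu\le\int\Lambda\,d\mu$. Together with (16), this proves (15). The constant $K'$ depends only on $K$, $L_g$, $\mu([0,1])$ and the rank of $\ell$.

**Step 4: Separation.** We apply Lemma 3.2 with

$$T(t)=\{(z,\varphi(t,z),c):z\in\mathbb R^{n+k},\ c\ge\Lambda(t,z)\},\qquad T_0=\operatorname{epi}\ell.$$

Let $M$ consist of the elements $\big((y,\omega),b,c;\,(y(0),y(1)),c_0\big)$ for which $\omega,b,c$ are square integrable and

$$y(t)=y(0)+\int_0^t(b+\nu)\,d\mu\ \text{ for some }\nu\in\mathcal K,\qquad c_0+\int_0^1c\,d\mu\le0.$$

This is a convex cone.

The point $(0,0,0;0,-1)$ is not in the closure of $\mathcal T-M$. Otherwise it would be a limit of differences of elements $(z_i,\varphi(\cdot,z_i),c_i;e_i,c_{0i})\in\mathcal T$ and elements of $M$, built from $y_i$ and $\nu_i$. The inequality defining $M$ would give

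$$\limsup\Big(c_{0i}+\int c_i\,d\mu\Big)\le-1.$$

Write $z_i=(a_i,\omega_i)$ and put $\tilde y_i(t)=y_i(0)+\int_0^t[\varphi(\tau,z_i)+\nu_i]\,d\mu$. Then $\tilde y_i-y_i\to0$ uniformly. Hence $a_i-\tilde y_i\to0$ in $L^2(\mu)$ and $e_i-(\tilde y_i(0),\tilde y_i(1))\to0$. Now (15) gives $\liminf(c_{0i}+\int c_i\,d\mu)\ge0$, a contradiction.

Lemma 3.2 provides $\zeta=\big((\alpha,\beta),\pi,-\lambda';\,\eta,-\lambda''\big)\ne0$, with $\eta=(\eta^0,\eta^1)$, which is nonnegative on $M$. Varying $\omega$ gives $\beta=0$. Varying $(c,c_0)$ gives $\lambda'(t)=\lambda''=:\lambda\ge0$ a.e.

Define $p(t)=\eta^0+\int_0^t\alpha\,d\mu$, so that $\dot p=L\alpha$. Vary $y(0)$ and $b$ with $\nu=0$. Integration by parts gives

$$(p(1)+\eta^1)\cdot y(1)+\int_0^1(\pi-p)\cdot b\,d\mu=0.$$

Thus $\eta=(p(0),-p(1))$ and $\pi=p$.

Finally, $y=0$ and $b=-\nu$ give $\int p\cdot\nu\,d\mu\le0$ for all $\nu\in\mathcal K$. If (9) failed on a set of positive measure, we could select a violating control there and use $\bar w$ elsewhere, contradicting this inequality. So (9) holds.

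**Step 5: The multipliers.** Pass to a subsequence so that the approximants $\zeta_i$ of Lemma 3.2 converge a.e. They are proximal normals, and $\varphi$, $\Lambda$ and $\ell$ are Lipschitz. Therefore $\eta_i$ is a proximal subgradient of $\lambda_i''\ell$ at some point and, for a.e. $t$,

$$(\alpha_i,\beta_i)\in\partial(-\pi_i\cdot\varphi+\lambda_i'\Lambda)(t,z_i)\quad\text{for some }z_i. \tag{17}$$

If $\lambda=0$, these relations give $\eta=0$ and $|\dot p|\le L|p|$ in the limit. Then $p=0$ and $\zeta=0$, which is false. So we may rescale to $\lambda=1$. Since $\partial\tilde l(\bar e)$ is closed, (14) gives (6).

Fix $t$. Apply the sum rule in (17) to split off $\lambda_i'K\chi$. What remains is the maximum of $-\pi_i\cdot\varphi$ and the functions $-\pi_i\cdot\varphi+\lambda_i'K\gamma_j$, with $j$ active. Apply the max rule, multiply by $-L$, and use (12) for $\chi$. We obtain

$$(-L\alpha_i,\ \xi^i-L\beta_i)\in\operatorname{co}\partial(L\pi_i\cdot\varphi+r^i\cdot\gamma)(z_i).$$

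Here $\xi^i\in\lambda_i'KL\operatorname{co}\partial d_W(\bar w)$. The vector $r^i\le0$ vanishes on the inactive indices and satisfies $\sum_j|r^i_j|\le\lambda_i'KL$.

By (13), the right side lies in $\sum_{A\in\mathcal P}\operatorname{co}\partial H_A(\bar z,\pi_i,r^i)$ for every allowed $\mathcal P$. These compact sets no longer involve $z_i$. By the sum rule, they depend continuously on $(\pi_i,r^i)$ in the Hausdorff metric. Any cluster point $(r,\xi)$ of $(r^i,\xi^i)$ therefore satisfies (7), (8) and all the inclusions (10), with $\sum_j|r_j|\le KL(t)$.

It remains to choose $(r,\xi)$ measurably. The set of times at which an index is exceptional is measurable, since directional differentiability can be tested with rational directions and steps. The support functions of the sets in (7) and (10) are measurable in $t$ and continuous in the multipliers. So the pairs $(r,\xi)$ with the properties just listed form a multifunction with nonempty values and measurable graph. Any measurable selection is integrable. This proves (i).

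**Step 6: Minimizers that are not calm.** Assume H1–H4 and suppose that (4) fails for every $K$ and $\varepsilon$. The processes with $|x-\bar x|\le\delta$ and $|w-\bar w|\le R$ form a complete metric space under $\Delta$. On it the cost is Lipschitz, say of rank $c>0$. Put

$$Q(t,w)=\frac{\max\{|w-\bar w(t)|-\rho,0\}}{2\kappa},\qquad J_i=l+i\,\Pi+i\int_0^1Q\,d\mu.$$

For each large $i$ there is a process within distance $1/i$ of the minimizer at which $J_i<l(\bar e)$. Apply Ekeland's principle from that process, with constant $2c$. It gives a process $(x_i,w_i)$, at some distance $\Delta_i$ from the starting one, that minimizes $J_i+2c\,\Delta(\cdot,(x_i,w_i))$ and satisfies

$$l(\bar e)-c(\Delta_i+1/i)\le J_i(x_i,w_i)<l(\bar e)-2c\Delta_i.$$

Thus $\Delta_i\le1/i$. The cost of $(x_i,w_i)$ is below $l(\bar e)$, so this process is not admissible. Along a subsequence, $x_i\to\bar x$ uniformly and $w_i\to\bar w$ a.e.

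Apply Proposition 3.1, with $U(t)$ the ball of radius $R$ about $\bar w(t)$ and

$$l_0=d_C+\frac{l+2c|x(0)-x_i(0)|}{i},\qquad\Lambda_0=L\Big[G+Q+\frac{2c}{i}|w-w_i|\Big].$$

The costates satisfy $|p_i(1)|\le1+O(1/i)$ and $|\dot p_i|\le L(|p_i|+L_g)$. We may suppose that $p_i\to p$ uniformly and $\dot p_i\to\dot p$ weakly in $L^1$. Writing $G_i=G(t,x_i,w_i)$, the maximum condition says that, for $w\in U(t)$,

$$\begin{aligned}G_i+Q(t,w_i)\le{}&G(t,x_i,w)+Q(t,w)+\tfrac{2c}{i}|w-w_i|\\&+L^{-1}p_i\cdot[f(t,x_i,w_i)-f(t,x_i,w)].\end{aligned} \tag{18}$$

Suppose that $p\equiv0$. The last two terms of (18) then total at most $\epsilon_i|w-w_i|$, for constants $\epsilon_i\to0$. Taking $w=\bar w$ shows that $G_i+Q(t,w_i)\to0$ essentially uniformly. For large $i$, the point $w'$ supplied by H4 at $(x_i,w_i)$ therefore lies in $U(t)$. Inserting it in (18) gives $G_i\le(\frac12+\kappa\epsilon_i)G_i$, so $G_i=0$ a.e.

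Since the process is not admissible, its endpoints must lie outside $C$. Transversality then gives $|(p_i(0),p_i(1))|\ge1-O(1/i)$, a contradiction. Hence $p\not\equiv0$.

Passing to the limit in transversality and in (18) gives (6), with $\lambda=0$, and (9). For a.e. $t$, eventually $|w_i-\bar w|<\rho$. Then $Q$ and the normal cone to $U(t)$ drop out of the adjoint inclusion. Upper semicontinuity, the sum rule and Mazur's lemma yield

$$(-\dot p,0)\in\operatorname{co}\partial(p\cdot f)(\bar z)-L\operatorname{co}\partial g^+(\bar z)-\{0\}\times L\operatorname{co}\partial d_W(\bar w).$$

The set $\operatorname{co}\partial g^+(\bar z)$ lies in the convex hull of $0$ and the sets $\operatorname{co}\partial g_j(\bar z)$ with $j$ active. A measurable selection now gives (1), (7) and (8), with $\sum_j|r_j|\le L$. This is alternative (ii).

**Step 7: A free endpoint implies calmness.** Let $C=C_0\times\mathbb R^n$, and fix $\epsilon_0\in(0,\delta]$ with $\rho+\kappa\epsilon_0<R$. Let $(y,v)$ be a process with $|v-\bar w|\le\rho$, within distance $\varepsilon$ of the minimizer. Both $\|y-\bar x\|_\infty$ and $\Pi=\Pi(y,v)$ are $O(\varepsilon)$. Take $\varepsilon$ so small that $L_g\|y-\bar x\|_\infty\le\epsilon_0$.

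Where $G(t,y,v)>\epsilon_0$, replace $v$ by $\bar w$. The violation is now everywhere at most $\min\{\epsilon_0,G(t,y,v)\}$. By H4 there is a measurable $w_1$ with

$$G(t,y,w_1)=0,\quad|w_1-\bar w|\le\rho+\kappa\epsilon_0,\quad|w_1-v|\le(\kappa+\rho/\epsilon_0)\,G(t,y,v).$$

Let $a\in C_0$ be nearest to $y(0)$, and put $x_1=y$. Define $x_{i+1}(t)=a+\int_0^tf(\tau,x_i,w_i)\,d\tau$, and use H4 to select $w_{i+1}$ with

$$G(t,x_{i+1},w_{i+1})=0,\qquad|w_{i+1}-w_i|\le\kappa L_g|x_{i+1}-x_i|.$$

With $c_1=1+\kappa+\rho/\epsilon_0$, induction gives

$$|x_{i+1}(t)-x_i(t)|\le c_1\Pi\,\frac{[(1+\kappa L_g)\mu([0,t])]^{i-1}}{(i-1)!}.$$

For small $\varepsilon$, the iterates thus stay in the region where H4 applies. They converge to an admissible process $(x,w)$ with $|x-\bar x|\le\delta$, $|w-\bar w|\le R$ and $\|x-y\|_\infty\le c_2\Pi$, where $c_2$ does not depend on $(y,v)$. Its cost is at least $l(\bar e)$. Since $l$ is Lipschitz, (4) follows. ∎
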